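\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\base}{\mathfrak{A}}
\newcommand{\joint}{\mathfrak{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\spec}{\mathcal{S}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\post}{\mathit{post}}
\newcommand{\Bool}{\mathrm{Bool}}
\newcommand{\qr}{\mathrm{qr}}
\newcommand{\step}{\mathrm{step}}
\newcommand{\Cov}{\mathit{Cov}}
\newcommand{\Ban}{\mathit{Ban}}
\newcommand{\Alarm}{\mathit{Alarm}}
\newcommand{\Log}{\mathit{Log}}

\title{A Decidability Dichotomy for Pre- and Postconditions in Dynamic First-Order Epistemic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

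\begin{document}
\maketitle

\begin{abstract}
Dynamic First-Order Epistemic Logic (DFOEL) describes how events change relational facts and what agents know about them. Neyrand and Pinchinat showed that planning in DFOEL is decidable over automatic models when there are finitely many events, all conditions are non-modal, and postconditions are quantifier-free. We replace these restrictions by three syntactic requirements that can be checked in polynomial time. They admit quantified and modal postconditions, recursion through quantifiers, and schemes that stand for infinitely many events. Under these requirements, planning is decidable whenever the initial model has finitely many worlds and the input is defined in a structure with a decidable first-order theory. The requirements are optimal for classes closed under changing Boolean connectives, duplicating predicates and schemes, and reusing the old value of a predicate: if one of them fails in such a class, planning is undecidable over automatic models. The dichotomy holds for arbitrary accessibility relations and, with a weaker third requirement, for equivalence relations. We also characterize the structures of finite relational signature over which planning with finitely many events and unrestricted non-modal conditions is decidable.
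\end{abstract}

\section{Introduction}

Epistemic logic interprets knowledge in Kripke models, whose worlds are the situations that agents consider possible. In its first-order version, each world carries a relational structure over a common and possibly infinite domain. Dynamic Epistemic Logic (DEL) adds events. The precondition of an event says where it can occur, and its postconditions say how it changes the facts.

Epistemic planning, introduced in \cite{BA11}, asks whether some sequence of events leads to a given goal. For propositional DEL the problem is undecidable in general, even with preconditions of modal depth one and no postconditions \cite{Ach26}. It is decidable for a single agent with equivalence relations \cite{BA11}, and for any number of agents when the conditions are non-modal \cite{YWL13,AMP14}; see the survey \cite{BCPS20}. A first-order framework was proposed in \cite{OAR20}, and both decidability results carry over to it when the domain is finite \cite{OR20}.

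Neyrand and Pinchinat \cite{NP22} studied Dynamic First-Order Epistemic Logic (DFOEL) over infinite domains presented by automata. For finitely many events with non-modal conditions, they proved that planning is decidable if postconditions are quantifier-free, and undecidable if they are arbitrary first-order formulas. They left aside modal conditions, and suggested that decidability might extend to event schemes, whose parameters range over the domain.

In this paper we show that decidability extends well beyond quantifier-free postconditions, and we determine where it stops. We call the conditions of an action model \emph{tame} if three things do not happen: a cycle of argument positions passes through a quantified variable, a postcondition ties a parameter to an argument, or a cycle of dependencies passes through a modality. Planning with tame conditions is decidable, provided that the initial model has finitely many worlds and that the input is defined in a structure with a decidable theory (Theorem~\ref{thm:dec}). If all accessibility relations are equivalences, cycles through modalities may be allowed, as long as the dependencies inside each strongly connected component involve only one agent. This strictly extends the decidability theorem of \cite{NP22}: postconditions may be quantified and modal, events may be infinitely many, and the structure need not be automatic.

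Conversely, take any set of conditions that violates one of the requirements. Its \emph{variants} are obtained by changing Boolean connectives, duplicating predicates and schemes, and letting postconditions reuse the old values of the predicate being updated and of its duplicates. Planning with these variants is undecidable over automatic models (Theorem~\ref{thm:undec}). We thus obtain a dichotomy for all classes closed under variants (Theorem~\ref{thm:dich}). It also shows that the suggested extension to event schemes needs more than automatic data: one scheme with quantifier-free postconditions can already cause undecidability. Finally, we fix the underlying structure and allow all non-modal conditions, with finitely many events. Planning is then decidable exactly when the structure has a decidable theory and, for every $k$, only finitely many relations are definable in it with $k$ variables (Theorem~\ref{thm:base}).

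Several ingredients come from earlier work. Our first requirement adapts weak acyclicity, which was introduced to make the chase terminate \cite{FKMP05} and later used to bound the data values created by a process \cite{BCD13}. Here it bounds quantifier rank instead. In the situation calculus, Zarrie\ss{} and Cla\ss{}en \cite{ZC16} obtained decidable verification over a two-variable logic from two sufficient conditions on effects, acyclicity and flatness. The strategy of bounding the number of interpretations and then following them with an automaton is that of \cite{NP22}. Our automata read infinite alphabets as in \cite{Bes08}, and handle knowledge by the usual subset construction \cite{MS99,AMP14}.

Section~\ref{sec:dfoel} presents DFOEL with event schemes. Section~\ref{sec:planning} defines the planning problem and tameness. Undecidability is proved in Section~\ref{sec:undec}, decidability in Sections~\ref{sec:finite} and~\ref{sec:dec}, and the result on fixed structures in Section~\ref{sec:base}. Section~\ref{sec:concl} discusses what remains open.

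\section{Dynamic First-Order Epistemic Logic}
\label{sec:dfoel}

We use the framework of \cite{NP22}, and add parameters to events in the spirit of \cite{OAR20}. Throughout, $P$ is a finite non-empty relational signature, in which arity $0$ is allowed, and $a,b$ range over a finite set of agents.

\subsection{Preliminaries on first-order epistemic logic}

\begin{definition}
The formulas of \emph{first-order epistemic logic} (FOEL) are
\[
\varphi ::= \top \mid p(v_1,\dots,v_l) \mid \neg\varphi \mid \varphi\wedge\varphi \mid \exists v\,\varphi \mid \Diamond_a\varphi ,
\]
where $p\in P$ has arity $l$. The formulas $p(v_1,\dots,v_l)$ are the \emph{atoms}.
\end{definition}

The other connectives and $\forall$ are abbreviations, and $K_a$ stands for $\neg\Diamond_a\neg$. Equality, when wanted, is an ordinary predicate. We write $\qr(\varphi)$ for the quantifier rank, to which modalities do not contribute. For a word $u=a_1\cdots a_r$ of agents, $\Diamond_u$ stands for $\Diamond_{a_1}\cdots\Diamond_{a_r}$.

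\begin{definition}
An \emph{epistemic model} $\M$ over a non-empty domain $D$ consists of a set $W$ of worlds, a relation $R_a\subseteq W\times W$ for each agent, and a relation $p^w\subseteq D^l$ for each world $w$ and each $p\in P$ of arity $l$.
\end{definition}

At world $w$, the predicate $p$ denotes $p^w$ and quantifiers range over $D$. The formula $\Diamond_a\varphi$ holds at $w$ under an assignment if $\varphi$ holds, under the same assignment, at some $w'\in R_a(w)$.

\begin{example}
\label{ex:model}
Our running example concerns transmitters on a line, with $D=\mathbb{R}$. The atom $\Cov(x,y)$ says that a transmitter at $x$ covers location $y$, and $\Ban(y)$ that covering $y$ is forbidden. Two more predicates, $\Alarm(x)$ and $\Log(x)$, are initially empty. Agents $a$ and $b$ hesitate between finitely many worlds, in each of which $\Cov$ and $\Ban$ are given by polynomial inequalities.
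\end{example}

\subsection{Action models with event schemes}

We separate the formulas of an action model from its accessibility relations, because our classification concerns the former.

\begin{definition}
A \emph{specification} $\spec$ over $P$ is a finite set of \emph{schemes}. A scheme $s$ has
\begin{enumerate}
\item a possibly empty tuple $\bar z_s$ of variables, its \emph{parameters};
\item a \emph{precondition} $\pre(s)$, which is a FOEL formula with free variables in $\bar z_s$;
\item for each $p\in P$ of arity $l$, a \emph{postcondition} $\post(s)(p)$, which is a FOEL formula whose free variables are among the parameters and $l$ further variables $x_1,\dots,x_l$, called the \emph{arguments}.
\end{enumerate}
In these formulas, every modality must have an atom in its scope.
\end{definition}

The last requirement holds automatically in the grammar of \cite{NP22}, which has no $\top$. We always rename bound variables so that, within one condition, they differ from each other and from the arguments and parameters. A postcondition that we do not mention is $p(x_1,\dots,x_l)$. A predicate is \emph{static} if all its postconditions have this form.

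\begin{definition}
An \emph{action model} $\E$ over $D$ consists of a specification $\spec$ and a relation $Q_a\subseteq E\times E$ for each agent, where
\[
E=\{s(\bar d)\mid s\in\spec,\ \bar d\in D^{|\bar z_s|}\}
\]
is the set of \emph{events}. The conditions of the event $s(\bar d)$ are those of $s$, with $\bar z_s$ assigned the value $\bar d$.
\end{definition}

The action models of \cite{NP22} are those without parameters.

\begin{example}
\label{ex:action}
We add four schemes to Example~\ref{ex:model}. The first three have no parameters and have precondition $\top$:
\begin{align*}
\post(\mathit{scan})(\Alarm)(x)&:=\Alarm(x)\vee\exists y\,(\Cov(x,y)\wedge\Ban(y)),\\
\post(\mathit{cut})(\Cov)(x,y)&:=\Cov(x,y)\wedge\neg(\Alarm(x)\wedge\Ban(y)),\\
\post(\mathit{log})(\Log)(x)&:=\Log(x)\vee(K_a\Alarm(x)\wedge\neg K_b\Alarm(x)).
\end{align*}
The scheme $\mathit{tell}(z)$ has precondition $\Alarm(z)$ and changes no predicate. Agent $a$ distinguishes all events. Agent $b$ distinguishes the schemes but does not see the value of $z$.
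\end{example}

\subsection{The epistemic model of histories}

\begin{definition}
The worlds of the \emph{product update} $\M\otimes\E$ are the pairs $we\in W\times E$ such that $\pre(e)$ holds at $w$ in $\M$. Agent $a$ relates $we$ to $w'e'$ if $w\,R_a\,w'$ and $e\,Q_a\,e'$. The relation $p^{we}$ is the one defined by $\post(e)(p)$ at $w$ in $\M$.
\end{definition}

A \emph{history of length $n$} is a world $h=we_1\cdots e_n$ of the model obtained by $n$ updates with $\E$. The disjoint union of these models, for $n\geq0$, is the \emph{model of histories}. Its set of worlds $H\subseteq WE^*$ is closed under non-empty prefixes. Two histories are related by $R_a$ exactly when they have the same length and are related letter by letter.

\section{Epistemic Planning in DFOEL}
\label{sec:planning}

\subsection{Finite presentations of models}

A \emph{base} is a structure $\base$ with a non-empty domain $D$ and finitely many relations, one of which is equality. An \emph{$\base$-formula} is a first-order formula in its signature, without constants for elements. We write $\mathrm{Th}(\base)$ for the set of sentences true in $\base$.

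\begin{definition}
A \emph{presentation} of $\M$ and $\E$ over $\base$ consists of the set $W$, which must be finite, the relations $R_a$, the specification, and the following $\base$-formulas:
\begin{itemize}
\item for each $p$ and $w$, a formula that defines $p^w$;
\item for each $a$, $s$ and $s'$, a formula $\theta_{a,s,s'}(\bar z,\bar z')$ that defines the set of pairs $(\bar d,\bar d')$ with $s(\bar d)\,Q_a\,s'(\bar d')$.
\end{itemize}
\end{definition}

A base is \emph{automatic} if its domain is a regular language and its relations are recognized by synchronous finite automata. We use two standard facts \cite{BG00}. The theory of an automatic base is decidable, uniformly in the automata. The configurations of a Turing machine, with the one-step relation and the sets of initial and halting configurations, form an automatic base that can be computed from the machine.

An automatic epistemic model in the sense of \cite{NP22} is presented over the automatic base $(D,=,(p^w)_{p,w})$. Here we read that definition as using one encoding of $D$ for all worlds. Some such assumption is necessary. Let $V_m$ be the graph of the function that sends a positive integer to the largest power of $m$ dividing it. The structures $(\mathbb{N},+,V_2)$ and $(\mathbb{N},+,V_3)$ are automatic under different encodings, but $(\mathbb{N},+,V_2,V_3)$ has an undecidable theory \cite{Vil92}. If they are placed in two indistinguishable worlds that differ on a nullary predicate, FOEL can express every sentence of that theory.

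\subsection{The planning problem and tame specifications}

\begin{definition}[The Epistemic Planning Problem, EPP]\
\begin{itemize}
\item[] \textbf{Input:} a presentation of $\M$ and $\E$ over a base, a world $w\in W$, and a closed FOEL formula $\gamma$, the \emph{goal}.
\item[] \textbf{Output:} whether $\gamma$ holds at some history that starts with $w$.
\end{itemize}
An instance is \emph{S5} if all the relations $R_a$ and $Q_a$ are equivalences.
\end{definition}

The base is either fixed, or automatic and given as part of the input.

We now define tameness. In a postcondition, two distinct variables are \emph{adjacent} if they occur in a common atom. They are \emph{linked} if they are joined by a path of adjacent variables whose inner vertices, if any, are all bound. For instance, $x$ is linked to $y'$ in $\exists y\,(q(x,y)\wedge\Diamond_a\exists y'\,q(y,y'))$, but is not linked to $y$ in $\exists y\,(p(x)\wedge p(y))$.

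\begin{definition}
The vertices of the \emph{position graph} of $\spec$ are the pairs $(p,i)$, where $p\in P$ has arity $l$ and $1\leq i\leq l$. Each atom $q(v_1,\dots,v_m)$ in a postcondition $\post(s)(p)$ contributes an edge from $(p,i)$ to $(q,j)$ in two cases:
\begin{itemize}
\item an \emph{ordinary} edge if $v_j$ is $x_i$;
\item a \emph{special} edge if $v_j$ is bound and linked to $x_i$.
\end{itemize}
\end{definition}

\begin{definition}
The vertices of the \emph{dependency graph} of $\spec$ are the predicates and an extra vertex $\pre$. Its edges are labelled by words of agents. The label of an occurrence of an atom lists the agents of the modalities that enclose it, outermost first.
\begin{itemize}
\item An occurrence of $q$ in $\post(s)(p)$ gives an edge $p\to q$ with its label.
\item An occurrence of $q$ in $\pre(s)$ gives an edge $\pre\to q$ with its label.
\item For each $p\in P$ there is an edge $p\to\pre$ with the empty label.
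\end{itemize}
\end{definition}

The edges into $\pre$ record that the value of every predicate depends on which events can occur.

\begin{definition}
A specification is \emph{tame} if it satisfies the following.
\begin{itemize}
\item[(C1)] No cycle of the position graph contains a special edge.
\item[(C2)] In no postcondition is an argument linked to a parameter.
\item[(C3)] No agent occurs in the label of a closed walk of the dependency graph.
\end{itemize}
It is \emph{S5-tame} if it satisfies (C1), (C2) and the following.
\begin{itemize}
\item[(C3$'$)] At most one agent occurs in the label of each closed walk of the dependency graph.
\end{itemize}
\end{definition}

All four requirements can be checked in polynomial time by computing strongly connected components. Requirement (C3$'$) says that the edges inside each component mention at most one agent, who may differ between components. The decidable class of \cite{NP22} is tame, since it has no special edges, no parameters and only empty labels.

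\begin{example}
The specification of Example~\ref{ex:action} is tame, although $\Alarm$ and $\Cov$ depend on each other through a quantifier. Its special edges go from $(\Alarm,1)$ to $(\Cov,2)$ and $(\Ban,1)$, and no walk leads back. The edges with a non-empty label go from $\Log$ to $\Alarm$, and again no walk leads back.

If we insert $K_a$ in front of $\exists y$ in $\mathit{scan}$, the specification is S5-tame but not tame. If we add a scheme that sets $\Ban(y)$ to $\exists x\,(\Cov(x,y)\wedge\Alarm(x))$, then (C1) fails.
\end{example}

A particular specification may violate these requirements harmlessly, for example inside a tautology. To state a converse, we therefore abstract from the Boolean connectives.

Let $\pi:P'\to P$ be an arity-preserving map between signatures. We call $p'$ a \emph{copy} of $\pi(p')$. Let $\Bool(X)$ be the closure of $X\cup\{\top\}$ under $\neg$ and $\wedge$. For a formula $\varphi$ over $P$, we define a set $V(\varphi)$ of formulas over $P'$:
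\begin{gather*}
V(\top)=\Bool(\emptyset),\qquad V(p(\bar v))=\Bool\{p'(\bar v)\mid\pi(p')=p\},\\
V(\neg\varphi)=V(\varphi),\qquad V(\varphi\wedge\psi)=\Bool(V(\varphi)\cup V(\psi)),\\
V(O\varphi)=\Bool\{O\varphi'\mid\varphi'\in V(\varphi)\}\quad\text{when $O$ is $\exists v$ or $\Diamond_a$.}
\end{gather*}

\begin{definition}
A specification $\spec'$ over $P'$ is a \emph{variant} of $\spec$ if, for some such $\pi$, each $s'\in\spec'$ has a \emph{template} $s\in\spec$ with the same parameters such that
\[
\pre(s')\in V(\pre(s))\quad\text{and}\quad
\post(s')(p')\in V\big(p(\bar x)\wedge\post(s)(p)\big)
\]
for all $p'\in P'$, where $p=\pi(p')$.
\end{definition}

The conjunct $p(\bar x)$ lets a postcondition use the old values of the copies of $p$. In particular, a variant may leave any predicate unchanged. It may also use $\top$ as any precondition.

\begin{lemma}
\label{lem:variant}
Each of (C1), (C2), (C3) and (C3$'$) passes from a specification to its variants.
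\end{lemma}

\begin{proof}
Adding the conjunct $p(\bar x)$ to $\post(s)(p)$ creates only ordinary loops in the position graph, loops with the empty label in the dependency graph, and links between arguments. So it affects none of the requirements.

Now map each variable of a condition of the variant to the variable of the template from which it arose. This map fixes arguments and parameters, and sends bound variables to bound variables. Together with $\pi$, it sends each occurrence of an atom to an occurrence with the same label. Hence it preserves links from an argument to a bound variable or a parameter. It follows that $\pi$ sends the edges of both graphs to edges of the same kind and label. A violation in the variant therefore yields one in the original.
\end{proof}

\subsection{Variants of non-tame specifications are undecidable}
\label{sec:undec}

We give one reduction from the halting problem for each requirement. All Turing machines are deterministic and start on the blank tape.

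The reductions use the following operation, which we call \emph{pruning}. Mark some occurrences of atoms in a condition $\varphi$, and attach to each marked occurrence $q(\bar v)$ one or more atoms $q'(\bar v)$, where $q'$ is a copy of $q$. Replace each maximal subformula without a mark by $\top$, replace each marked occurrence by the conjunction of its attached atoms, and delete all negations. By induction, the resulting formula $\varphi^\flat$ belongs to $V(\varphi)$. Each of its modalities has an atom in its scope.

In the first two reductions there is a single world, and all the relations $R_a$ and $Q_a$ are equality. Such an instance is S5, and $\Diamond_a\psi$ is equivalent to $\psi$ at every history. As bound variables are distinct, we then have:
\begin{equation}
\label{eq:prune}
\varphi^\flat\text{ is equivalent to }\exists\bar y\,\textstyle\bigwedge(\text{attached atoms}),
\end{equation}
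where $\bar y$ lists the bound variables of $\varphi$.

Suppose that $x_i$ is linked to $v$ by a simple path $x_i=v_0,v_1,\dots,v_r=v$. Let $T\subseteq D^2$ be definable in the base. Some atom $q(\bar v)$ has $v_0$ and $v_1$ in distinct places $j$ and $j'$. Attach to it a fresh static copy of $q$, interpreted as $\{\bar d\mid(d_j,d_{j'})\in T\}$. Treat the other steps of the path in the same way, with equality in place of $T$. The attached atoms then express
\begin{equation}
\label{eq:path}
T(x_i,v_1)\wedge v_1=v_2\wedge\dots\wedge v_{r-1}=v_r .
\end{equation}

\begin{lemma}
\label{lem:C1}
If $\spec$ violates (C1), then EPP is undecidable for S5 instances over automatic bases whose specification is a variant of $\spec$.
\end{lemma}

\begin{proof}
Let $(p_0,i_0)\to\dots\to(p_m,i_m)=(p_0,i_0)$ be a cycle with a special edge. Given a Turing machine, take its configuration graph as the base, and let $T$ be the reflexive closure of the one-step relation.

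For $l<m$, let $X_l$ be a fresh copy of $p_l$, and put $X_m=X_0$. We say that $X_l$ \emph{stores} $Y\subseteq D$ if it denotes $\{\bar d\mid d_{i_l}\in Y\}$. Initially each $X_l$ stores the set of halting configurations.

For $l<m$, we define a scheme $s_l$ that has precondition $\top$ and changes only $X_l$. Its template is a scheme $s$ that contributes the edge from $(p_l,i_l)$ to $(p_{l+1},i_{l+1})$. We prune $\post(s)(p_l)$, attaching $X_{l+1}$ to the atom that contributes the edge. If the edge is special, we also attach atoms expressing \eqref{eq:path}, where $v$ is the bound variable in place $i_{l+1}$ of that atom. Suppose that $X_{l+1}$ stores $Y$. By \eqref{eq:prune}, after any event of $s_l$ the predicate $X_l$ stores $Y$ if the edge is ordinary, and $T^{-1}(Y)$ if it is special.

Hence, at every history, each $X_l$ stores a set of configurations from which the machine halts. Conversely, after $n$ repetitions of $s_{m-1}\cdots s_0$, the set stored by $X_0$ contains every configuration that halts within $n$ steps. Let $I$ be a static copy of $p_0$ that holds only of $(c_0,\dots,c_0)$, where $c_0$ is the initial configuration. The goal $\exists x\,(I(x,\dots,x)\wedge X_0(x,\dots,x))$ can be reached if and only if the machine halts.
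\end{proof}

\begin{lemma}
\label{lem:C2}
If $\spec$ violates (C2), then EPP is undecidable for S5 instances over automatic bases whose specification is a variant of $\spec$.
\end{lemma}

\begin{proof}
Let $x_i$ be linked to the parameter $z$ in $\post(s)(p)$. By \eqref{eq:prune} and \eqref{eq:path}, with equality for $T$, pruning yields a formula $\varphi^\flat$ equivalent to $x_i=z$. Let $X$ be a copy of $p$, initially empty. We use a single scheme, with template $s$ and precondition $\top$, which sets $X(\bar x)$ to $X(\bar x)\vee\varphi^\flat$. At each history, $X$ denotes $\{\bar d\mid d_i\in Y\}$ for a finite set $Y$, and every finite $Y\subseteq D$ occurs.

Given a Turing machine, let $D$ consist of the pairs $(c,n)$ of a configuration and a natural number written in unary. Put $(c,n)\to(c',n+1)$ if the machine moves from $c$ to $c'$; halting configurations have no successor. With this relation and the singleton $\{(c_0,0)\}$, the set $D$ is an automatic base. Both relations can be recorded in static copies, because the link between $x_i$ and $z$ shows that $P$ has a predicate of arity at least two. The goal states that $Y$ contains $(c_0,0)$ and is closed under $\to$. Such a finite set exists if and only if the machine halts.
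\end{proof}

In particular, a single scheme that sets $X(x)$ to $X(x)\vee\mathit{eq}(x,z)$ and leaves the other predicates unchanged makes planning undecidable. So the theorem of \cite{NP22} does not extend to all quantifier-free schemes, even when all the data are automatic.

For the third requirement we first isolate an undecidable problem about words. It is a form of the simulation of cellular automata by iterated updates; compare \cite{LPS18}. For $e,e'\in\{0,1,2\}$, write $e\approx e'$ if $|e-e'|\leq1$. Extend $\approx$ letter by letter to words of equal length. A \emph{relabelling system} consists of a finite set $\Lambda$ of labels, a label $\lambda_0$, a set $F\subseteq\Lambda$ and a function $f:\{0,1,2\}\times\Lambda\times2^\Lambda\to\Lambda$. It labels the words over $\{0,1,2\}$ by
\[
L(\varepsilon)=\lambda_0,\qquad L(\alpha e)=f\big(e,L(\alpha),\{L(\beta)\mid\beta\approx\alpha\}\big).
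\]

\begin{lemma}
\label{lem:relabel}
It is undecidable whether a given relabelling system assigns a label in $F$ to some word.
\end{lemma}

\begin{proof}
Consider a machine with tape cells $0,1,2,\dots$ that starts on cell $0$, never moves off the tape, and stays idle after halting. Put $c_{n,i}=0^i\,1\,2^{n-i-1}$ for $i<n$, and $c_{n,n}=0^n$. Then $c_{n,i}\approx c_{n,i+1}$ for $i<n$. If $j\geq i+2$, the words $c_{n,i}$ and $c_{n,j}$ have the letters $2$ and $0$ in place $i+2$. Thus $c_{n,i}\approx c_{n,j}$ if and only if $|i-j|\leq1$.

We arrange that $L(c_{n,i})$ records three things: the content of cell $i$ at time $n$, including the state if the head is there; the residue of $i$ modulo $3$; and whether $i=n$. All other words get a label $\#$.

We have $c_{n+1,i}=c_{n,i}2$ for $i<n$, as well as $c_{n+1,n}=c_{n,n}1$ and $c_{n+1,n+1}=c_{n,n}0$. So $e$ and $L(\alpha)$ determine whether $\alpha e$ represents a cell and, if so, the last two components of its label. The residues identify the left and right neighbours of a cell within $\{L(\beta)\mid\beta\approx\alpha\}$. At time $n$, the cells beyond $n$ are blank and do not carry the head. Hence the new content is determined too, and $f$ can be computed from the machine. Let $F$ be the set of labels that contain a halting state.
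\end{proof}

For $u=a_1\cdots a_r$, let $Q_u$ be the relation obtained by following $Q_{a_1},\dots,Q_{a_r}$ in this order.

\begin{lemma}
\label{lem:frame}
For every non-empty word $u$ of agents, there are a finite set $G\supseteq\{0,1,2\}$ and relations $Q_a$ on $G$ such that $Q_u$ coincides with $\approx$ on $\{0,1,2\}$. If $u$ contains two different agents, the $Q_a$ can be chosen to be equivalences.
\end{lemma}

\begin{proof}
For each pair $e\approx e'$, add a directed path from $e$ to $e'$ that has fresh inner points and whose edges spell $u$. Let $Q_a$ be the set of $a$-edges. A walk of length $|u|$ from $\{0,1,2\}$ follows exactly one of these paths, which proves the first claim.

For equivalences, deleting immediate repetitions from $u$ does not change $Q_u$. So assume that consecutive letters of $u$ differ, and let $r=|u|\geq2$. Add the paths only for $|e-e'|=1$, and let $Q_a$ be the equivalence generated by the $a$-edges. Then $Q_u$ contains $\approx$.

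An inner point meets at most one $a$-edge, and no edge joins two points of $\{0,1,2\}$. Hence a class of $Q_a$ is a single point, the two ends of an edge, or a point of $\{0,1,2\}$ together with some of its neighbours. In the underlying undirected graph, a $Q_a$-step therefore covers distance at most $2$, and at most $1$ if it starts in $\{0,1,2\}$. So $r$ steps from $\{0,1,2\}$ cover distance at most $2r-1$. The points $0$ and $2$ are at distance $2r$, so $Q_u$ does not relate them in either direction.
\end{proof}

\begin{lemma}
\label{lem:C3}
If $\spec$ violates (C3), then EPP is undecidable for instances over a one-element base whose specification is a variant of $\spec$. If $\spec$ violates (C3$'$), this holds already for S5 instances.
\end{lemma}

\begin{proof}
Take a closed walk that witnesses the violation, and start it at a predicate $p_0$. Cut it at its successive predicates $p_0,p_1,\dots,p_m=p_0$. The $l$-th segment is either an edge $p_l\to p_{l+1}$ or a pair of edges $p_l\to\pre\to p_{l+1}$. Let $u_l$ be its label, let $u=u_0\cdots u_{m-1}$, and take $G$ and $(Q_a)$ from Lemma~\ref{lem:frame}, using equivalences if $u$ contains two different agents.

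Over a one-element domain, predicates are propositions, quantifiers have no effect, and each scheme has exactly one event. If we prune a condition by attaching $X$ to a single occurrence with label $u_l$, we get a formula equivalent to $\Diamond_{u_l}X$.

Let a relabelling system be given. For $0\leq l\leq m$ and $\lambda\in\Lambda$, take a fresh copy $X_l^\lambda$ of $p_l$. Thus $X_0^\lambda$ and $X_m^\lambda$ are distinct copies of $p_0$. At a history, we write $X_l$ for the set of $\lambda$ such that $X_l^\lambda$ is true. There is one initial world, related to itself for every agent. In it, $X_m=\{\lambda_0\}$ and the other sets are empty. The schemes form $m+1$ groups, and no agent relates schemes from different groups.

\emph{The group $O_l$, for $l<m$,} sets each $X_l^\lambda$ to $\Diamond_{u_l}X_{l+1}^\lambda$. If the $l$-th segment is a single edge, pruning gives one scheme with precondition $\top$ that does this. Otherwise we move the test into the precondition, a standard device \cite{DK08}. The template is a scheme that contributes the edge $\pre\to p_{l+1}$. For each $B\subseteq\Lambda$, a Boolean combination of prunings gives a precondition equivalent to
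\[
\bigwedge_{\lambda\in B}\Diamond_{u_l}X_{l+1}^\lambda\ \wedge\ \bigwedge_{\lambda\notin B}\neg\Diamond_{u_l}X_{l+1}^\lambda .
\]
The scheme with this precondition sets $X_l$ to $B$, using constant postconditions. All agents relate all schemes of $O_l$. In both cases exactly one scheme of $O_l$ can occur at each history, and two histories are related after $O_l$ if and only if they were related before.

\emph{The group $G$} has one scheme for each $g\in G$, with any template and with precondition $\top$. Its relations are the $Q_a$. If $g\in\{0,1,2\}$ and $X_m$ is a singleton $\{\lambda\}$, then $g$ sets $X_m$ to $\{f(g,\lambda,X_0)\}$. Otherwise it sets $X_m$ to $\emptyset$. These postconditions are Boolean combinations of copies of $p_0$, so a variant may use them.

A \emph{round} is a sequence of events from $O_{m-1},\dots,O_0,G$, in this order. Number these groups $0,\dots,m$, and add copies $Z_0,\dots,Z_m$ of $p_0$, of which only $Z_0$ is initially true. Each scheme of group $j$ sets $Z_{(j+1)\bmod(m+1)}$ to the old value of $Z_j$, and the other $Z_i$ to false. Then $Z_0$ holds exactly at the histories that consist of complete rounds.

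The histories with $n$ complete rounds correspond bijectively to the words $\alpha\in G^n$. They are related only to each other, and letter by letter. Since all of $G^n$ is present, $\Diamond_u$ refers to the letter-by-letter extension of $Q_u$. We claim that $X_m=\{L(\alpha)\}$ if $\alpha\in\{0,1,2\}^n$, and $X_m=\emptyset$ otherwise. This is true for $n=0$. If it holds for $n$, then the groups $O_{m-1},\dots,O_0$ set $X_0^\lambda$ to $\Diamond_uX_m^\lambda$. For $\alpha\in\{0,1,2\}^n$, Lemma~\ref{lem:frame} gives $X_0=\{L(\beta)\mid\beta\approx\alpha\}$. The group $G$ then establishes the claim for $n+1$.

So the goal $Z_0\wedge\bigvee_{\lambda\in F}X_m^\lambda$, with its variables existentially quantified, can be reached if and only if some word has a label in $F$. This is undecidable by Lemma~\ref{lem:relabel}. If $u$ contains two different agents, the instance is S5.
\end{proof}

Lemmas~\ref{lem:C1}, \ref{lem:C2} and~\ref{lem:C3} give the following.

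\begin{theorem}
\label{thm:undec}
If $\spec$ is not tame, then EPP is undecidable for instances over automatic bases whose specification is a variant of $\spec$. If $\spec$ is not S5-tame, this holds already for S5 instances.
\end{theorem}

\subsection{Finiteness of the set of interpretations}
\label{sec:finite}

We turn to decidability. Unfolding the postconditions along a history produces formulas whose quantifier rank grows with its length. We show that, under (C1) and (C2), the classical technique of pushing quantifiers inwards keeps the rank bounded. This step makes no assumption on modalities.

\begin{proposition}
\label{prop:finite}
From a presentation whose specification satisfies (C1) and (C2), one can compute a finite list of $\base$-formulas that contains a definition of $p^h$ for every $p\in P$ and every history $h$.
\end{proposition}

\begin{proof}
Let $\joint=(D,(p^w)_{p\in P,w\in W})$, a structure with finitely many relations. Let $\rho(p,i)$ be the largest number of special edges on a walk from $(p,i)$. It is finite, since by (C1) no walk uses a special edge twice. The function $\rho$ does not increase along ordinary edges, and decreases strictly along special edges. Let $k\geq1$ bound the quantifier ranks of the postconditions, and put $N=k(1+\max\rho)$. The maximum of an empty set is $0$.

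Given weights $\omega(v)\in\mathbb{N}$ on variables, an \emph{$\omega$-piece} is a first-order formula $\chi$ in the signature of $\joint$ such that $\qr(\chi)\leq N$, and $\qr(\chi)\leq\omega(v)$ for every $v$ free in $\chi$. We prove the following by induction on the length of $h$.
\begin{itemize}
\item[($*$)] For every $p$, the relation $p^h$ is defined in $\joint$ by a Boolean combination of $\omega_p$-pieces in the variables $\bar x$, where $\omega_p(x_i)=k\rho(p,i)$.
\end{itemize}
This suffices. Up to logical equivalence there are finitely many formulas of rank at most $N$ in given free variables, and a finite list covering them can be computed. Substituting the definitions of the $p^w$ turns them into $\base$-formulas.

For length $0$, an atomic formula suffices. Assume ($*$) for all histories of length $n$, and fix a postcondition $\varphi=\post(s)(p)$.

\emph{Zones.} A \emph{block} is a connected component of the adjacency relation restricted to the bound variables of $\varphi$. A \emph{zone} is a set of one of three kinds: a block together with the free variables adjacent to it; the set of variables of an atom that has no bound variable; or the empty set. The variables of each atom lie in one zone. Each bound variable lies in exactly one zone. Two distinct free variables of a zone are linked, so by (C2) no zone contains both an argument and a parameter.

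\emph{Weights.} For a block $B$, let $\rho(B)$ be the largest $\rho(q,j)$ such that a variable of $B$ stands in place $j$ of a $q$-atom of $\varphi$. Put $\omega(x_i)=k\rho(p,i)$ for arguments and $\omega(z)=N$ for parameters. If $y\in B$ is bound by the subformula $\exists y\,\psi$, put
\[
\omega(y)=k\rho(B)+\qr(\psi).
\]
These weights have two properties.
\begin{enumerate}
\item[(a)] If $v$ stands in place $j$ of a $q$-atom, then $\omega(v)\geq k\rho(q,j)$.
\item[(b)] For each subformula $\exists y\,\psi$, we have $\omega(y)+1\leq N$. Moreover, $\omega(y)+1\leq\omega(v)$ for every $v$ that is free in $\exists y\,\psi$ and lies in the zone of $y$.
\end{enumerate}
Property (a) follows from an ordinary edge if $v$ is an argument, and from the definitions otherwise. For (b), let $B$ be the block of $y$. As $\qr(\psi)<k$, we have $\omega(y)+1\leq k(\rho(B)+1)\leq N$. This also covers the case of a parameter $v$. If $v=x_i$, then $v$ is linked to every variable of $B$, and the resulting special edges give $\rho(p,i)\geq\rho(B)+1$. If $v$ is bound in $\varphi$, then $v\in B$ and the scope of $v$ contains $\exists y\,\psi$, so this scope has rank greater than $\qr(\psi)$.

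\emph{Claim.} Let $\psi$ be a subformula of $\varphi$ and $h$ a history of length $n$. The relation defined by $\psi$ at $h$ is defined in $\joint$ by a Boolean combination of $\omega$-pieces, such that the free variables of each piece are free in $\psi$ and lie in a single zone.

We use induction on $\psi$, for all $h$ at once. The Boolean cases are immediate.
\begin{itemize}
\item For an atom $q(\bar v)$, substitute $\bar v$ for $\bar x$ in the definition of $q^h$ given by ($*$), avoiding capture. By (a), the pieces become $\omega$-pieces. Their free variables are among $\bar v$.
\item The relation defined by $\Diamond_a\psi$ at $h$ is the union of those defined by $\psi$ at the histories $h'\in R_a(h)$, which have length $n$. Each of them is definable with rank at most $N$, so only finitely many are distinct. Take a finite disjunction of their definitions.
\item For $\exists y\,\psi$, put the Boolean combination for $\psi$ in disjunctive normal form and distribute $\exists y$ over the disjuncts. In each disjunct, move out of the quantifier the literals in which $y$ is not free. If none remains, drop the quantifier. Otherwise we are left with $\exists y\,\chi$, where $\chi$ is a conjunction of pieces and negated pieces that all have $y$ free. These have rank at most $\omega(y)$, and their free variables lie in the unique zone of $y$. By (b), the formula $\exists y\,\chi$ is an $\omega$-piece of the required kind.
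\end{itemize}

Finally, apply the claim to $\varphi$ and consider a history $h\,s(\bar d)$. A piece with a free parameter has no free argument, so it has a truth value once $\bar z_s$ is assigned $\bar d$. Replace it by that value. The remaining pieces are $\omega_p$-pieces, which proves ($*$) for $h\,s(\bar d)$.
\end{proof}

\subsection{Tame planning is decidable}
\label{sec:dec}

We now build a finite automaton that reads a history and finds the definitions that apply to it. Up to and including Proposition~\ref{prop:automaton}, we assume that:
\begin{itemize}
\item the specification satisfies (C3), or it satisfies (C3$'$) and the instance is S5;
\item a finite list of $\base$-formulas is given that contains a definition of every $p^h$.
\end{itemize}
All constructions are effective with an oracle for $\mathrm{Th}(\base)$. Using the oracle, we remove duplicates from the list, so that distinct entries of the same arity define distinct relations.

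\begin{definition}
An \emph{automaton} $A$ has a finite set of states, an initial state $A(w)$ for each $w\in W$, and an $\base$-formula $\delta_{t,s,t'}(\bar z_s)$ for all states $t,t'$ and schemes $s$. For each state $t$ and event $e=s(\bar d)$, exactly one $t'$ must satisfy $\base\models\delta_{t,s,t'}(\bar d)$; we denote it by $t\cdot e$. For words in $WE^*$ we put $A(he)=A(h)\cdot e$.

A subset of $WE^*$ is \emph{recognized} by $A$ if it consists of the words $h$ such that $A(h)$ lies in a given set of states. A FOEL formula $\varphi(\bar v)$ is \emph{tracked} by $A$ if we are given $\base$-formulas $\varphi_t(\bar v)$ such that, at every history $h$, the formula $\varphi$ defines the same relation as $\varphi_{A(h)}$ does in $\base$. A predicate $p$ is tracked if $p(\bar x)$ is.
\end{definition}

By the product construction, finitely many automata can be replaced by one.

\begin{lemma}
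\label{lem:closure}
If $H$ is recognized and all predicates of $\varphi$ are tracked, then one can construct an automaton that tracks $\varphi$.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Atoms are handled by substitution of variables. For a Boolean connective or a quantifier, take a common automaton and apply the same operator to the formulas attached to each state.

For $\Diamond_a\psi$, let $A$ track $\psi$ and recognize $H$ by a set $U$ of states. Define
\[
B(h)=\{A(h')\mid h'\in WE^*\text{ and $a$ relates $h$ to $h'$ letter by letter}\}.
\]
The sets $B(w)$ can be computed. A state $t'$ belongs to $B(h\,s(\bar d))$ if and only if $\bar d$ satisfies
\[
\bigvee_{t\in B(h)}\ \bigvee_{s'\in\spec}\exists\bar z'\,\big(\theta_{a,s,s'}(\bar z,\bar z')\wedge\delta_{t,s',t'}(\bar z')\big).
\]
Boolean combinations of these formulas give the transitions of an automaton that computes $B$. Attaching $\bigvee_{t\in B(h)\cap U}\psi_t$ to the state $B(h)$ tracks $\Diamond_a\psi$.
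\end{proof}

\begin{lemma}
\label{lem:components}
One can construct an automaton that recognizes $H$ and tracks every predicate.
\end{lemma}

\begin{proof}
We treat the strongly connected components of the dependency graph in turn, each after all the others that it reaches. Every vertex reaches $\pre$, so the component of $\pre$ comes first. For each component $C$, we construct an automaton that recognizes $H$ and tracks the predicates of $C$.

Let $\Phi$ be the set of subformulas of the preconditions and of the postconditions of predicates in $C$. Call a member of $\Phi$ \emph{external} if it contains no predicate of $C$.

\emph{The external formulas can be tracked.} If $\pre\in C$, every predicate in $\Phi$ is reachable from $\pre$ and has an edge back to it, so it belongs to $C$. External formulas then contain no atom, hence no modality, and are constant. If $\pre\notin C$, then $H$ is already recognized and the predicates of external formulas are already tracked, so Lemma~\ref{lem:closure} applies. Let $A$ track all external formulas.

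\emph{The other modalities belong to one agent.} If $\pre\notin C$, no precondition contains a predicate of $C$. In all cases, therefore, a non-external formula $\Diamond_b\psi\in\Phi$ gives an edge inside $C$ whose label contains $b$. Any two edges inside $C$ lie on a common closed walk. So either there is no such formula, or the instance is S5 and all such formulas have the same agent $a$.

The \emph{local state} of a history is
\[
\sigma(h)=\big(A(h),(p^h)_{p\in C\cap P}\big).
\]
We represent each $p^h$ by its entry in the list, so local states range over a known finite set $\Sigma$. If there is a non-external modal formula, the \emph{view} of $h$ is
\[
\Gamma(h)=\{\sigma(h')\mid h'\in R_a(h)\}.
\]
In this case $R_a$ is an equivalence on $H$, and hence
\begin{equation}
\label{eq:view}
\Gamma(h')=\Gamma(h)\quad\text{for all }h'\in R_a(h).
\end{equation}
If there is no such formula, we put $\Gamma(h)=\emptyset$.

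For $\varphi\in\Phi$, $\sigma=(t,(Y_p)_p)\in\Sigma$ and $\Gamma\subseteq\Sigma$, we define an $\base$-formula $\varphi[\sigma,\Gamma]$. If $\varphi$ is external, it is $\varphi_t$. Otherwise, the translation sends $p(\bar v)$ to $Y_p(\bar v)$, commutes with connectives and quantifiers, and satisfies
\[
(\Diamond_a\psi)[\sigma,\Gamma]=\bigvee_{\tau\in\Gamma}\psi[\tau,\Gamma].
\]
By induction on $\varphi$, using \eqref{eq:view} in the modal case, $\varphi$ defines at $h$ the relation that $\varphi[\sigma(h),\Gamma(h)]$ defines in $\base$.

For a scheme $s$ and $\sigma'=(t',(Y'_p)_p)\in\Sigma$, let $\step_{\sigma,\Gamma,s,\sigma'}(\bar z)$ be the formula
\[
\pre(s)[\sigma,\Gamma]\ \wedge\ \delta_{t,s,t'}(\bar z)\ \wedge
\bigwedge_{p\in C\cap P}\forall\bar x\,\big(\post(s)(p)[\sigma,\Gamma]\leftrightarrow Y'_p(\bar x)\big).
\]
For fixed $\sigma$, $\Gamma$ and $s$, these formulas are mutually exclusive. For every history $h$ and event $e=s(\bar d)$,
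\begin{equation}
\label{eq:step}
\base\models\step_{\sigma(h),\Gamma(h),s,\sigma'}(\bar d)
\quad\text{iff}\quad he\in H\text{ and }\sigma(he)=\sigma'.
\end{equation}

The new automaton has the pairs $(\sigma,\Gamma)$ and a sink as states. Its initial state for $w$ is $(\sigma(w),\Gamma(w))$, which the oracle lets us compute. Suppose it reads $s(\bar d)$ in state $(\sigma,\Gamma)$. If $\step_{\sigma,\Gamma,s,\sigma'}(\bar d)$ holds for no $\sigma'$, it moves to the sink. Otherwise it moves to $(\sigma',\Gamma')$ for the unique such $\sigma'$. If there is no non-external modal formula, $\Gamma'=\emptyset$. If there is one, $\Gamma'$ is the set of $\tau'\in\Sigma$ such that $\bar d$ satisfies
\[
\bigvee_{\tau\in\Gamma}\ \bigvee_{s'\in\spec}\exists\bar z'\,\big(\theta_{a,s,s'}(\bar z,\bar z')\wedge\step_{\tau,\Gamma,s',\tau'}(\bar z')\big).
\]
These transitions are given by $\base$-formulas.

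The $R_a$-successors of a history $he$ are the histories $h'e'$ with $h\,R_a\,h'$ and $e\,Q_a\,e'$. So \eqref{eq:view} and \eqref{eq:step} show, by induction on length, that the automaton reaches $(\sigma(h),\Gamma(h))$ on each history $h$ and the sink on every other word. It therefore recognizes $H$ and tracks the predicates of $C$.
\end{proof}

\begin{proposition}
\label{prop:automaton}
Under the two assumptions of this subsection, and with an oracle for $\mathrm{Th}(\base)$, one can construct an automaton that recognizes the histories at which the goal holds, and decide whether one of them starts with $w$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:closure} and~\ref{lem:components}, some automaton $A$ tracks $\gamma$ and recognizes $H$ by a set $U$ of states. Accept in the states $t\in U$ with $\base\models\gamma_t$. Draw an edge from $t$ to $t'$ if some $\delta_{t,s,t'}$ is satisfiable in $\base$. A plan exists if and only if an accepting state is reachable from $A(w)$ in this finite graph.
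\end{proof}

Proposition~\ref{prop:finite} supplies the list that Proposition~\ref{prop:automaton} needs. This proves our main result.

\begin{theorem}
\label{thm:dec}
There is an algorithm that, with an oracle for the theory of the base, decides EPP for all instances with a tame specification and all S5 instances with an S5-tame specification. It also constructs an automaton that recognizes the histories satisfying the goal. In particular, these cases of EPP are decidable over every fixed base with a decidable theory, and over automatic bases given as input.
\end{theorem}

\begin{example}
The ordered field of real numbers is uncountable, and so is not automatic. Its theory is decidable by Tarski's theorem. Hence planning in Example~\ref{ex:action} is decidable for all goals, such as $\exists x\,\Log(x)\wedge\neg K_b\exists x\,\Log(x)$.
\end{example}

Combining Theorems~\ref{thm:undec} and~\ref{thm:dec} gives the dichotomy.

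\begin{theorem}
\label{thm:dich}
Let $\mathcal{C}$ be a class of specifications closed under variants, and consider the instances over automatic bases whose specification is in $\mathcal{C}$.
\begin{enumerate}
\item Some algorithm decides EPP on all these instances if and only if every member of $\mathcal{C}$ is tame.
\item Some algorithm decides EPP on all the S5 instances among them if and only if every member of $\mathcal{C}$ is S5-tame.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:variant}, the tame and the S5-tame specifications are themselves closed under variants. Each is thus the largest such class for which the corresponding problem is decidable.

\subsection{Unrestricted postconditions over a fixed base}
\label{sec:base}

Requirement (C1) can be dropped if we restrict the base instead. Finite domains are the known case \cite{OR20}. We determine all the bases for which this is possible.

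\begin{definition}
A base is \emph{bounded} if, for every $k\geq1$, the $\base$-formulas whose free and bound variables are among $x_1,\dots,x_k$ define only finitely many subsets of $D^k$.
\end{definition}

Variables may be requantified in these formulas. This is the finiteness of $k$-variable types, which is known to govern the convergence of first-order inductions on classes of finite structures \cite{KV92,DLW96}. We use a version of the standard refinement procedure for such types.

Fix $k$. Let $\equiv_0$ relate the tuples of $D^k$ that satisfy the same atomic $\base$-formulas. For an equivalence $\equiv$ on $D^k$, let $\bar d\equiv^+\bar d'$ hold if
\begin{enumerate}
\item[(i)] $(d_{\tau(1)},\dots,d_{\tau(k)})\equiv(d'_{\tau(1)},\dots,d'_{\tau(k)})$ for every map $\tau$ from $\{1,\dots,k\}$ to itself, and
\item[(ii)] for every $i$ and $c\in D$ there is $c'\in D$ with $\bar d[i\mapsto c]\equiv\bar d'[i\mapsto c']$, and conversely.
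\end{enumerate}
Then $\equiv^+$ is an equivalence that refines $\equiv$, and a fixed first-order formula defines it from $\equiv$. Let $\equiv_{n+1}$ be $\equiv_n^+$.

\begin{lemma}
\label{lem:refine}
Each $\equiv_n$ has finitely many classes, and formulas defining them can be computed with an oracle for $\mathrm{Th}(\base)$. The base is bounded if and only if, for every $k$, there is $n$ such that $\equiv_{n+1}$ equals $\equiv_n$.
\end{lemma}

\begin{proof}
The first statement is clear for $\equiv_0$. Let $\chi$ range over the formulas for the classes of $\equiv_n$. The classes of $\equiv_{n+1}$ are the non-empty sets obtained by fixing the truth values of all the formulas $\chi(x_{\tau(1)},\dots,x_{\tau(k)})$ and $\exists x_i\,\chi$. This proves the first statement.

The formula $\chi(x_{\tau(1)},\dots,x_{\tau(k)})$ is equivalent to
\[
\exists\bar y\,\Big(\bigwedge_i y_i=x_{\tau(i)}\wedge\exists\bar x\,\big(\bigwedge_i x_i=y_i\wedge\chi(\bar x)\big)\Big).
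\]
So all the classes of all the $\equiv_n$ are definable with $2k$ variables. If the base is bounded, there are finitely many such classes and the sequence stabilizes.

Conversely, suppose that $\equiv_{n+1}$ equals $\equiv_n$. The unions of $\equiv_n$-classes include the sets defined by atomic formulas. They are closed under Boolean operations and, by (ii), under each $\exists x_i$. So every formula in $x_1,\dots,x_k$ defines one of these finitely many sets.
\end{proof}

\begin{theorem}
\label{thm:base}
For every base $\base$, the following are equivalent.
\begin{enumerate}
\item $\mathrm{Th}(\base)$ is decidable and $\base$ is bounded.
\item EPP over $\base$ is decidable for instances without parameters that satisfy (C3), or are S5 and satisfy (C3$'$).
\item EPP over $\base$ is decidable for instances without parameters whose pre- and postconditions are non-modal.
\end{enumerate}
\end{theorem}

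\begin{proof}
Assume 1. Choose $k$ at least as large as all arities in $P$, and such that the postconditions and the definitions of the $p^w$ can be written in the variables $x_1,\dots,x_k$. Compute the classes of $\equiv_0,\equiv_1,\dots$ until their number stops growing, and call the last equivalence $\equiv$.

We claim that $p^h\times D^{k-l}$ is a union of $\equiv$-classes for every history $h$ and every $p$ of arity $l$. For $h=w$, this was shown in the proof of Lemma~\ref{lem:refine}. Suppose it holds for all histories of length $n$. At these histories, each subformula of a postcondition defines a union of classes: use (i) for atoms, (ii) for quantifiers, and closure under complement and arbitrary union for connectives and modalities. The claim follows for length $n+1$. We therefore have a finite list that defines all the $p^h$, and Proposition~\ref{prop:automaton} yields 2.

Clearly 2 implies 3. Assume 3. Any sentence about $\base$ can serve as the definition of a static nullary predicate, which can then be taken as the goal. So $\mathrm{Th}(\base)$ is decidable.

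Suppose that $\base$ is not bounded. By Lemma~\ref{lem:refine}, there is $k$ for which the relations $\equiv_0,\equiv_1,\dots$ are pairwise distinct. We use them as numerals. Consider register machines whose instructions reset a register, increment it, copy it to another, or jump if two registers are equal. It is undecidable whether such a machine halts when all registers start at zero \cite{Cut80}.

Represent a register with value $n$ by a predicate of arity $2k$ that denotes $\equiv_n$. Add a static predicate for $\equiv_0$, and nullary predicates for the instruction pointer. Resetting and copying are atomic postconditions. Incrementing is the first-order postcondition that defines $\equiv^+$ from $\equiv$. Equality of registers $r$ and $r'$ is expressed by $\forall\bar x\,\forall\bar y\,(r(\bar x,\bar y)\leftrightarrow r'(\bar x,\bar y))$.

Take one world, one event for each instruction other than a jump, and one event for each outcome of a jump. Each event tests and updates the pointer, and the events for a jump also test its outcome. All accessibility relations are equality. The histories are then exactly the finite initial parts of the run. The goal that the pointer is at the halting position can be reached if and only if the machine halts. This contradicts 3.
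\end{proof}

By the Ryll-Nardzewski theorem, an $\omega$-categorical structure has finitely many definable relations of each arity, and so is bounded. Thus planning with finitely many events and arbitrary non-modal conditions is decidable over $(\mathbb{Q},<)$ and over the random graph. It is undecidable over $(\mathbb{N},<)$, where every singleton is definable with two variables.

\section{Conclusion and Future Work}
\label{sec:concl}

For initial models with finitely many worlds, we have shown that planning with tame conditions is decidable over every base with a decidable theory. The same holds for S5-tame conditions when all accessibility relations are equivalences. This extends the theorem of \cite{NP22} to quantified and modal postconditions, to infinitely many events, and to non-automatic structures. Among classes closed under variants, neither result can be improved, even over automatic bases. When the base is fixed and there are finitely many events, Theorem~\ref{thm:base} says exactly when all non-modal conditions can be allowed.

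Our lower bounds concern classes of specifications, and they use postconditions and copies of predicates. They do not classify individual action models, and do not imply the result of \cite{Ach26} on actions without postconditions. It would be interesting to refine the dichotomy by limiting the number of copies.

We have made no attempt to optimize the algorithm, whose subset constructions are nested; its complexity for bounded parameters of the two graphs remains to be studied. Other natural extensions are initial models with infinitely many worlds, and the quantification over agents available in \cite{OAR20}. Finally, one may ask over which bases requirement (C2) can be dropped.

\end{document}
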